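# Centralized Renewable Integration under Linear Demand: Sharp Thresholds for a Growing Consumer Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retail utility owns renewable capacity $K$, spills any surplus, and sets day-ahead prices against linear demand to maximize profit plus $\eta$ times consumer surplus. For deterministic demand, Jia and Tong showed that the consumers' share of the benefit tends to $1/(3-2\eta)$. They also stated, with numerical support, that the share grows with $K$.

We show that the share can fall, and we determine the worst case exactly for deterministic demand, no storage, and output densities bounded above and below. The controlling parameter is a ratio $\rho$ that measures the mismatch between load and renewable supply. Once positive, the share is strictly increasing if $\rho\le 2\sqrt2-1$. When the hours are substitutes, as they are for thermostatic loads, $\rho\le2$ suffices. Neither constant can be raised. For every $\rho>1$ we find the optimal lower bound on the growth exponent of the ratio between the share and its distance to the limit.

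For deterministic demand, $1/(3-2\eta)$ is also shown to be both the limit and a ceiling at every capacity, for general output distributions and with storage. For additive independent demand noise without storage, we identify the load distributions that preserve the ceiling.

*Index Terms*: Renewable integration, dynamic pricing, Stackelberg game, consumer surplus, storage.

## I. Introduction

A wind farm owned by a utility lowers the cost of serving load, but it need not lower retail prices. Prices respond to the cost of the last unit sold. While the farm is too small ever to cover the load, that unit still comes from the wholesale market, and the utility keeps the whole saving. Consumers begin to gain when some output would otherwise be spilled.

This makes the division of the benefit depend on scale. A regulator who approves an expansion would like to know whether it moves the division toward consumers, and how far it can move.

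### A. The Growing Share Hypothesis

Jia and Tong [1] studied this question in a Stackelberg game where the utility gives weight $\eta\in[0,1]$ to consumer surplus. Their theorem on centralized integration [1, Theorem 2] assumes deterministic demand and independent, bounded hourly outputs. It states that retail profit rises, that consumers gain exactly when capacity exceeds a threshold, and that their share of the total gain tends to $1/(3-2\eta)$.

The theorem leaves open the size of the share between the threshold and the limit. The abstract and Section IV-A of [1] assert that it increases throughout this range, and a simulation supports the assertion. We call this the *growing share hypothesis*. We show that it is false in general and find the largest mismatch under which it is always true.

### B. Related work

Three lines of work bear on the problem.

*1) Retail pricing with distributed resources:* The closest results are [1, Theorem 2] and its version for uniform outputs [2, Theorem 5]. The profit calculation in [1] contains, for uniform outputs, a case of our identity (6). Munoz-Alvarez, Garcia-Franco and Tong [3] allow random demand and storage under two-part tariffs. They value all renewable output at the wholesale price, so the spillage that drives our problem does not arise. Adoption dynamics are studied in [4], and the pricing of voluntary renewable programs in [5]. We know of no earlier proof or refutation of the growing share hypothesis.

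*2) Incidence of cost changes:* Under single-product monopoly, a small cost change is divided between consumers and the firm according to the pass-through rate [6]. For linear demand this gives the share $1/3$. Armstrong and Vickers treat multiproduct pricing by writing consumer surplus as a function of quantities [7], as [1] does and as we do. They also show that consumer surplus can rise with cost [8]. The declining marginal value of renewable capacity is well known [9]. These results do not determine how the ratio of the two gains moves as capacity expands.

*3) Pricing under random demand:* Cost recovery under prices fixed before demand is known was studied by Brown and Johnson [10]. Our condition on the load is the "new better than used in expectation" property from reliability theory [11].

### C. Summary of results and notations

Theorem 1 extends [1, Theorem 2] to general output distributions and storage, and gives the division of the benefit at every capacity. The main results are Theorems 2 and 3, which give matching worst-case bounds on the growth of the share. They assume deterministic demand, no storage, and densities bounded above and below. Theorem 4 treats random demand without storage. Demand is linear throughout.

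We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\bar x=\mathbb E x$. Inequalities, minima, products and quotients of vectors are entrywise, except for the inner product $x^{\mathsf T}y$.

## II. System Model

### A. Demand and Consumer Surplus

We use the model of [1]. The utility posts a price vector $\pi$ for $N$ hours. The load and the expected consumer surplus are
$$b-G\pi,\qquad \mathsf{cs}=\tfrac12\pi^{\mathsf T}G\pi-\pi^{\mathsf T}\bar b+\text{const},\tag{1}$$
where $G$ is symmetric positive definite. The vector $b$ is deterministic until Section V. In terms of the mean load $d=\bar b-G\pi$, we have $\mathsf{cs}=\frac12d^{\mathsf T}G^{-1}d+\text{const}$.

The hours are *substitutes* if $G_{ij}\le0$ for $i\ne j$. This holds for the thermostatic loads of [1]. There, a consumer's power is a constant vector minus a multiple of $L$ times her temperature vector, where $L$ has ones on the diagonal and $-(1-\alpha)<0$ just below it. Quadratic discomfort then makes her contribution to $G$ a positive multiple of $LL^{\mathsf T}$.

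The wholesale price $\lambda$ is a positive integrable random vector. Put $m=2-\eta$, $M=G/m$, and
$$d^0=(\bar b-G\bar\lambda)/m,\qquad d^\infty=\bar b/m=d^0+M\bar\lambda.\tag{2}$$
These are the loads the utility would induce with no renewables and with free energy. We assume $d^0>0$.

### B. The Plant and Retail Profit

A plant of unit capacity is described by a convex set of pairs $(r,\psi)$, one for each operating policy. Here $r$ is the random vector of net output and $\psi\ge0$ is the expected operating cost. The set contains $(0,0)$, and $\mathbb E\lambda^{\mathsf T}|r|$ is bounded on it. Capacity $K$ multiplies both $r$ and $\psi$ by $K$.

For a renewable source with output $q\ge0$ and no storage, the policies are $0\le r\le q$ with $\psi=0$. A causally operated battery that scales with the source is also covered, because linear dynamics, capacity limits and nonanticipation are convex constraints. No independence among outputs and prices is assumed.

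As in the renewable model of [1], surplus energy earns nothing. Retail profit is therefore
$$\mathsf{rp}=\pi^{\mathsf T}d-\inf_{(r,\psi)}\{\mathbb E\lambda^{\mathsf T}(d-Kr)^++K\psi\}=(\pi-\bar\lambda)^{\mathsf T}d+KS(d/K),$$
where
$$S(\ell)=\sup_{(r,\psi)}\{\mathbb E\lambda^{\mathsf T}\min(\ell,r)-\psi\},\qquad \ell\ge0.\tag{3}$$
The function $S$ is concave, nondecreasing, Lipschitz and bounded, and $0\le S(\ell)\le\bar\lambda^{\mathsf T}\ell$. We assume $S\not\equiv0$. Concavity and monotonicity then give $S(\ell)>0$ for all $\ell>0$.

## III. The Stackelberg Game and Its Solution

The utility maximizes $\mathsf{rp}+\eta\,\mathsf{cs}$ over prices with $d\ge0$. This agrees with [1], where the optimal load is assumed positive. Let $\Delta\mathsf{rp}$ and $\Delta\mathsf{cs}$ be the changes from the equilibrium without a plant, and define
$$s(K)=\frac{\Delta\mathsf{cs}}{\Delta\mathsf{cs}+\Delta\mathsf{rp}},\qquad s_\infty=\frac1{3-2\eta}.$$
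Completing the square shows that $W=\Delta\mathsf{rp}+\eta\Delta\mathsf{cs}$ is given by
$$W(K)=\max_{d\ge0}\Big\{KS(d/K)-\tfrac12(d-d^0)^{\mathsf T}M^{-1}(d-d^0)\Big\}.\tag{4}$$
The objective is strongly concave, so the maximizer $d=d(K)$ is unique and continuous in $K$. Let $K_0$ be the largest $K$ with $S(d^0/K)=\sup S$, or $0$ if there is none. Without storage, $K_0=\min_i d_i^0/\operatorname{ess\,sup}q_i$.

**Theorem 1 (Division of the Benefit).** *Let demand be deterministic. For every plant of Section II-B, $W$ is continuously differentiable, and the capacity rent $R=KW'(K)$ is nonnegative. Moreover:*

1. *$\Delta\mathsf{rp}=2(1-\eta)\Delta\mathsf{cs}+R$ and $0\le s(K)\le s_\infty$ for all $K>0$. If $\eta<1$, then $\Delta\mathsf{rp}>0$.*
2. *$\Delta\mathsf{cs}$ is nondecreasing in $K$ and is positive exactly for $K>K_0$. The ratio $R/K$ is nonincreasing.*
3. *$s(K)\to s_\infty$ as $K\to\infty$.*

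*Proof:* We use a standard duality argument. Define
$$\phi(\delta)=\sup_{\ell\ge0}\{S(\ell)-\delta^{\mathsf T}\ell\}\ge0,\qquad P(\delta)=\delta^{\mathsf T}d^0+\tfrac12\delta^{\mathsf T}M\delta.$$
Substituting $KS(d/K)\le K\phi(\delta')+\delta'^{\mathsf T}d$ in (4) gives
$$W(K)\le P(\delta')+K\phi(\delta')\quad\text{for all }\delta'.\tag{5}$$
Let $\delta=M^{-1}(d(K)-d^0)$. The optimality condition for (4) says that $d(K)/K$ attains the supremum defining $\phi(\delta)$. Hence (5) is an equality at $\delta$. Also $\delta\ge0$, because $S$ is nondecreasing.

Thus $W$ is a minimum of affine functions, with supergradient $\phi(\delta)=S(d/K)-\delta^{\mathsf T}d/K$. This expression is continuous in $K$. So $W$ is concave and continuously differentiable, $R=K\phi(\delta)\ge0$, and $R/K$ is nonincreasing.

Write $P=P(\delta)\ge0$. Since $d=d^0+M\delta$, we have $\Delta\mathsf{cs}=P/m$. Since $W=P+R$, it follows that
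$$\Delta\mathsf{rp}=W-\eta\Delta\mathsf{cs}=2(1-\eta)\Delta\mathsf{cs}+R,\tag{6}$$
$$s=\frac{P}{(3-2\eta)P+mR}.\tag{7}$$
Item 1 follows, because $P+R\ge KS(d^0/K)>0$.

Let $\delta'$ be the equilibrium vector at $K'>K$. By (5), $P(\delta')-P(\delta)\ge K(\phi(\delta)-\phi(\delta'))\ge0$. Further, $P=0$ if and only if $\delta=0$, which holds if and only if $d^0/K$ maximizes $S$. This proves item 2.

Finally, $\phi(\bar\lambda)=0$, so the nondecreasing function $W$ is bounded by $P(\bar\lambda)$. Concavity gives $R\le2(W(K)-W(K/2))\to0$. Then $P\to\lim W>0$, and item 3 follows from (7). ∎

Without storage, optimality gives $\delta_i\le\mathbb E[\lambda_i1\{Kq_i\ge d_i\}]$ whenever $d_i>0$. Therefore $R\ge\sum_i\mathbb E[\lambda_iKq_i1\{Kq_i<d_i\}]$. Also $d\neq0$, because $\Delta\mathsf{cs}\ge0$. So $\Delta\mathsf{rp}>0$ at $\eta=1$ as well, provided each $q_i$ takes arbitrarily small positive values with positive probability.

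## IV. Growth of the Consumer Share

In this section demand is deterministic and there is no storage.

### A. General characteristics and intuitions

By (7), the share moves in the same direction as $P/R$. Hours with a chance of surplus generate $P$, while hours that always import add to $R$ in proportion to $K$. If one hour is nearly saturated and another still imports, new capacity mostly adds rent, and the share falls.

For example, take two hours with $\eta=0$, $G=2I$, $\lambda=(1,1)$, $b=(4,20)$, and independent outputs uniform on $[0,K]$. This market satisfies the assumptions of [1, Theorem 2] and [2, Theorem 5]. Direct calculation gives the following values.

| $K$ | $d$ | $\Delta\mathsf{cs}$ | $\Delta\mathsf{rp}$ | $s$ |
|---|---|---|---|---|
| 3 | $(3/2,\,9)$ | $5/16$ | $5/2$ | $1/9\approx0.111$ |
| 9 | $(9/5,\,9)$ | $14/25$ | $29/5$ | $14/159\approx0.088$ |

Tripling the capacity lowers the share. A positive result must therefore limit the disparity between load and supply.

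Define the price-weighted output distribution $F_i(t)=\mathbb E[\lambda_i1\{q_i\le t\}]/\bar\lambda_i$. It is the ordinary distribution of $q_i$ when $q_i$ and $\lambda_i$ are independent. We assume that $F_i$ has a density $p_i$ on $[0,\Gamma_i]$, with essential bounds $0<p_i^-\le p_i^+<\infty$. (On $p$, the superscripts denote these bounds.)

We say that the *mismatch is at most $\rho$* if there are $a_0,a_\infty>0$ such that, for all $i$ and almost all $t\in[0,\Gamma_i]$,
$$a_0\le d_i^0\,p_i(t)\le\rho a_0,\qquad a_\infty\le d_i^\infty p_i(t)\le\rho a_\infty.\tag{8}$$
This condition involves only the data of the market. For uniform $F_i$, it says that each of the profiles $d_i^0/\Gamma_i$ and $d_i^\infty/\Gamma_i$ has peak-to-trough ratio at most $\rho$.

We measure progress toward the ceiling by
$$\Omega(K)=\frac{s(K)}{s_\infty-s(K)}=\frac{3-2\eta}{2-\eta}\cdot\frac PR.$$

### B. Analysis of Growth

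Define
$$n_{\rm gen}(\rho)=\begin{cases}(\rho+1)^2/8,&\rho\le3,\\ \rho-1,&\rho\ge3,\end{cases}\qquad n_{\rm sub}(\rho)=\begin{cases}\rho/2,&\rho\le2,\\ \rho-1,&\rho\ge2.\end{cases}$$

**Theorem 2 (Growth of the Share).** *Assume deterministic demand, no storage, and mismatch at most $\rho$, where $\rho>1$. For every $N$ and every $\eta\in[0,1]$:*

1. *With $n=n_{\rm gen}(\rho)$,*
$$\frac{\Omega(K_2)}{\Omega(K_1)}\ge\Big(\frac{K_2}{K_1}\Big)^{1/n-1}\quad\text{for all }K_0<K_1<K_2.\tag{9}$$
2. *If the hours are substitutes, (9) holds with $n=n_{\rm sub}(\rho)$.*
3. *The share is strictly increasing on $(K_0,\infty)$ if $\rho\le2\sqrt2-1$, or if the hours are substitutes and $\rho\le2$.*

The proof uses two lemmas. The first bounds the growth of $\Omega$ by a few scalars computed at the equilibrium. The second controls these scalars through (8).

Fix $K>K_0$. Write $\langle g\rangle=\sum_i\bar\lambda_ig_i$ and $A=M\operatorname{diag}(\bar\lambda)$, so that $\langle g\,Ag\rangle>0$ for $g\ne0$. Put
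$$u=\delta/\bar\lambda,\qquad f=1-u,\qquad x=\min(d/K,\Gamma),\qquad y_i=F_i(x_i).$$
Thus $y_i$ is the price-weighted probability of importing in hour $i$.

Here $S(\ell)=\sum_i\bar\lambda_i\int_0^{\ell_i}(1-F_i)$. Optimality gives $f_i=y_i$ if $d_i>0$, and $f_i\le0$ if $d_i=0$. Consequently,
$$y=f^+,\qquad Au=d-d^0,\qquad Af=d^\infty-d,\tag{10}$$
and $d\ge Kx$, with equality in every hour where $y_i<1$. Define
$$X=\langle du\rangle=K\langle x(1-y)\rangle,\qquad Y=K\langle(1-y)^2/p^-\rangle,\qquad Z=\langle u\,Au\rangle.$$
Then $X-Z=\langle d^0u\rangle>0$, so $z=Z/X$ lies in $(0,1)$. Also $Y>0$, and
$$P=X(1-z/2),\qquad R=K\sum_i\bar\lambda_i\int_0^{x_i}t\,p_i(t)\,dt>0.\tag{11}$$
The formula for $R$ follows from $R=KS(d/K)-\delta^{\mathsf T}d$ by integration by parts.

**Lemma 1.** *The function $\log\Omega$ is locally Lipschitz on $(K_0,\infty)$, and almost everywhere*
$$1+\frac{d\log\Omega}{d\log K}\ \ge\ \frac{X/P+X/R}{Y/X+z}.\tag{12}$$
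*Equality holds at $K$ if, at all nearby capacities, $u_i=0$ for $i>1$ and $d_1/K$ lies in an open interval on which $p_1=p_1^-$.*

*Proof:* The gradient of $KS(d/K)$ has entries $\bar\lambda_i(1-F_i(d_i/K))$. These are Lipschitz in $\log K$, uniformly in $d\ge0$. By strong concavity of (4), $d(K)$ is Lipschitz in $\log K$. Hence $P$, $R$ and $\log\Omega$ are locally Lipschitz.

For $\delta'\ge0$,
$$\phi(\delta')=\sum_i\bar\lambda_i\Phi_i(1-\delta_i'/\bar\lambda_i),\qquad\Phi_i(t)=\int_0^{t^+}F_i^{-1}.$$
The derivative $\Phi_i'$ is Lipschitz with constant $1/p_i^-$, and $\Phi_i'(f_i)=x_i$. If $f_i\ge0$, then $u_i=1-y_i$. If $f_i<0$, then $\Phi_i$ vanishes near $f_i$. Thus, for small $|\sigma|$,
$$K\phi((1+\sigma)\delta)\le R-\sigma X+\tfrac12\sigma^2Y.$$
Applying (5) at capacity $Ke^t$ gives
$$W(Ke^t)\le P+\sigma X+\tfrac12\sigma^2Z+e^t\big(R-\sigma X+\tfrac12\sigma^2Y\big).$$

Choose $\sigma=tX/(Y+Z)$. At $t=0$ both sides have value $W$ and derivative $R$, and the right side has second derivative $R-X^2/(Y+Z)$. Let a dot denote $d/d\log K$. Wherever $\dot R$ exists, comparing second derivatives and using $\dot W=R$ gives
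$$\dot P=R-\dot R\ge X^2/(Y+Z).$$
Since $1+\dot P/P-\dot R/R=\dot P(1/P+1/R)$, this proves (12).

In the stated special case, differentiate $d_1=d_1^0+A_{11}u_1$ and $u_1=1-F_1(d_1/K)$. We obtain $\dot u_1=d_1/(K/p_1^-+A_{11})$. Hence $\dot P=\bar\lambda_1d_1\dot u_1=X^2/(Y+Z)$. ∎

**Lemma 2.** *Under (8),*
$$\frac YX\le\rho-1+\frac\rho2\,\frac XR.\tag{13}$$
*If the hours are substitutes, then*
$$\frac YX\le(\rho-1)(1-z)+\frac\rho2\,\frac XR.\tag{14}$$

*Proof of (13):* We first find a weighting of the hours under which normalized load and import probability have nonpositive covariance.

Let $V=\langle df\rangle=\langle dy\rangle>0$, so that $\langle d\rangle=X+V$. Put $v=X/V$, $h=d^0+vd^\infty$ and $\zeta=vf-u$. Then $\langle d\zeta\rangle=0$, and (10) gives $A\zeta=h-(1+v)d$. Therefore
$$0\le\langle\zeta A\zeta\rangle=\langle h\zeta\rangle=(1+v)\langle hf\rangle-\langle h\rangle.$$
Since $y\ge f$,
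$$\hat y:=\frac{\langle hy\rangle}{\langle h\rangle}\ge\frac1{1+v}=\frac{\langle dy\rangle}{\langle d\rangle}.$$
Thus $\langle d(y-\hat y)\rangle\le0$. The vector $d-Kx\ge0$ is supported on hours with $y_i=1$, so also $\langle x(y-\hat y)\rangle\le0$.

By (8), we may rescale $h$ so that $1\le h_ip_i\le\rho$. Let $\mathsf E$ denote the average over hours with weights $\bar\lambda_ih_i/\langle h\rangle$. Put $\xi=x/h$, $\hat\xi=\mathsf E\xi>0$ and $\gamma=K\langle h\rangle$. Then
$$\operatorname{Cov}(\xi,y)\le0,\qquad\xi\le y\le\rho\xi.\tag{15}$$
It follows that
$$X=\gamma\,\mathsf E[\xi(1-y)]\ge\gamma\hat\xi(1-\hat y),$$
$$Y\le\gamma\,\mathsf E[(1-y)(1-\xi)]=\gamma(1-\hat y)-X.$$
In particular, $Y/X\le1/\hat\xi-1$.

To bound $R$, consider $\rho-h_ip_i(h_it)$ on $[0,\xi_i]$. This function takes values in $[0,\rho-1]$ and has integral $\rho\xi_i-y_i$. Its first moment is smallest when its mass is packed next to $0$, and so is at least $(\rho\xi_i-y_i)^2/(2(\rho-1))$. By (11),
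$$\frac R\gamma\le\frac\rho2\mathsf E\xi^2-\frac{\mathsf E(\rho\xi-y)^2}{2(\rho-1)}.$$
By (15), $\mathsf E(\rho\xi-y)^2\ge\operatorname{Var}(\rho\xi-y)\ge\rho^2\operatorname{Var}\xi$. Since $\rho^2/(\rho-1)\ge\rho$, we get $R\le\gamma\rho\hat\xi^2/2$. Finally, using $\hat y\le\rho\hat\xi$,
$$\frac\rho2\,\frac XR\ge\frac{1-\hat y}{\hat\xi}\ge\frac1{\hat\xi}-\rho\ge\frac YX+1-\rho.$$

*Proof of (14):* We first show that $f\ge0$. Since $d_i=0$ wherever $f_i<0$, (10) gives $\langle f^-Af\rangle=\langle f^-d^\infty\rangle\ge0$. The off-diagonal entries of $A$ are nonpositive, so $\langle f^-Af\rangle\le-\langle f^-Af^-\rangle$. Hence $f^-=0$. In particular, $f=y$ and $p^-x\le f\le p^+x$.

Let $\kappa=K/a_0$. By (8),
$$Y+X\le K\langle u/p^-\rangle\le\kappa\langle d^0u\rangle=\kappa(X-Z).$$
Thus $Y+Z\le(\kappa-1)(X-Z)$, and so
$$Y/X\le(\kappa-1)(1-z).\tag{16}$$
This proves (14) when $\kappa\le\rho$.

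Now let $\kappa>\rho$, and set $\theta=(K-\rho a_0)/(\rho a_\infty)>0$. Define $e=d^\infty u+d^0f-d$. By (2) and (10),
$$e_i=(Af)_i-f_i(A\mathbf 1)_i=\sum_{j\ne i}|A_{ij}|(f_i-f_j).$$
So $e_j\ge0$ at any hour $j$ that maximizes $f$. By symmetry of $M$, we also have $\langle e\rangle=0$ and
$$\langle ef\rangle=\tfrac12\sum_{i\ne j}\bar\lambda_i\bar\lambda_j|M_{ij}|(f_i-f_j)^2\ge0.$$
Hence $\langle eu\rangle\le0$. Together with (8), this gives
$$X\ge\langle d^\infty u^2\rangle+\langle d^0fu\rangle\ge(a_\infty Y+a_0X)/K.$$
Therefore
$$\frac YX\le\frac{K-a_0}{a_\infty}=\rho\theta\,\frac{\kappa-1}{\kappa-\rho}.\tag{17}$$
Average (16) and (17) with weights $(\rho-1)/(\kappa-1)$ and $(\kappa-\rho)/(\kappa-1)$. The result is $Y/X\le(\rho-1)(1-z)+\rho\theta$. It remains to prove $X\ge2\theta R$.

Put $g=f/p^+\le x$. By (8) and $d\ge Kx$,
$$ef\le\rho a_\infty gu+\rho a_0gf-Kxf\le\rho a_\infty(gu-\theta xf).\tag{18}$$
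At an hour $j$ that maximizes $f$, we have $f_j>0$ and $e_j\ge0$, so (18) gives $u_j\ge\theta f_j$. It follows that $u\ge\theta f$ in every hour. Summing (18) with weights $\bar\lambda_i$ gives $\langle gu\rangle\ge\theta\langle xf\rangle$. Thus
$$X/K=\langle gu\rangle+\langle(x-g)u\rangle\ge\theta\langle2xf-gf\rangle.$$
On the other hand, $F_i$ has slope at most $p_i^+$, so
$$\int_0^{x_i}t\,p_i(t)\,dt=x_if_i-\int_0^{x_i}F_i\le x_if_i-\tfrac12g_if_i.$$
By (11), $X\ge2\theta R$. ∎

*Proof of Theorem 2:* Recall that $X/P=1/(1-z/2)$. We have
$$\max_{0\le z\le1}(\rho-1+z)(1-z/2)=n_{\rm gen}(\rho),\tag{19}$$
with the maximum at $z=(3-\rho)^+/2$. Taking $z=1$ shows that $n_{\rm gen}\ge\rho/2$. So (13) gives, with $n=n_{\rm gen}$,
$$Y/X+z\le n\,(X/P+X/R).\tag{20}$$

For substitutes, we use
$$\big((\rho-1)(1-z)+z\big)(1-z/2)\le n_{\rm sub}(\rho).$$
This is immediate for $\rho\ge2$. For $1\le\rho\le2$, both sides are affine in $\rho$ and the inequality holds at the endpoints. Since $n_{\rm sub}\ge\rho/2$, (14) gives (20) with $n=n_{\rm sub}$. Integrating (12) now proves items 1 and 2.

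For item 3 it suffices to treat the two extreme values of $\rho$, at which $n=1$. In the general case, (20) is then strict because $\rho/2<1$. For substitutes it is strict because (14) gives $Y/X+z\le1+X/R$, while $X/P>1$. Hence $\log\Omega$ has a positive derivative almost everywhere. ∎

### C. Analysis of the Worst Case

**Theorem 3 (Sharpness).** *Fix $\eta\in[0,1]$.*

1. *For every $\rho>1$, neither item 1 nor item 2 of Theorem 2 holds with a larger exponent.*
2. *For every $\rho>2\sqrt2-1$, some two-hour market with uniform outputs and mismatch at most $\rho$ has a share that is not monotone. For $\rho>2$, such a market exists for every $N\ge2$, with $G$ a multiple of any prescribed positive definite matrix.*
3. *For every $N$ and $\epsilon>0$, some market with uniform outputs has capacities $K_1<K_1'<\dots<K_N<K_N'$ with $s(K_j)<\epsilon$ and $s(K_j')>s_\infty-\epsilon$ for all $j$. Again $G$ can be prescribed up to scale.*

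*Proof:* In each construction $\lambda$ is deterministic. We specify $d^0$ and $M$, and define $\bar b$ by (2).

For the first construction, take two hours with $q_i$ uniform on $[0,1]$. Given $k\in(1,\rho)$ and $z\in(0,1)$, set
$$u_1=1-\frac1k,\qquad\mu=\frac z{(1-z)u_1},\qquad K=\frac k{1-z}.$$
For $L>0$ and $0<\beta\le\mu$, let
$$\bar\lambda=(1,L),\qquad d^0=(1,\rho),\qquad M=(\mu-\beta)\,d^0d^{0\mathsf T}+\beta\operatorname{diag}(1,\rho/L).$$
The vector $M\bar\lambda$ is a positive multiple of $d^0$, so the mismatch is $\rho$. With $\delta=(u_1,0)$, the load $d=d^0+M\delta$ has
$$d_1=\frac1{1-z}=K(1-u_1),\qquad d_2=\rho(d_1-\beta u_1).$$
For small $\beta$ we have $d_2>K$. Then $d$ is the equilibrium, and (12) is an equality. Here $Y/X=k-1$, $Z/X=z$ and $R\ge LK/2$. As $L\to\infty$,
$$1+\frac{d\log\Omega}{d\log K}\to\frac1{(k-1+z)(1-z/2)}.$$
Letting $k\uparrow\rho$ and using (19) shows that $n_{\rm gen}$ is optimal. Since $n_{\rm gen}>1$ for $\rho>2\sqrt2-1$, this also proves the first claim of item 2.

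If $z<1-k/\rho$, we may take $\beta=\mu$, which makes $M$ diagonal. Letting $k\uparrow\rho$ and $z\downarrow0$ shows that $n\ge\rho-1$ is necessary for substitutes.

For the second construction, take $N=1$ and $\bar\lambda=M=d^0=1$. For small $t>0$, let the density be $\rho$ on $[0,t]$ and $1$ on $(t,1-(\rho-1)t]$. The values $x=t+t^2$, $u=1-F(x)$ and $K=(1+u)/x$ form an equilibrium at which (12) is an equality. As $t\to0$,
$$X\to2,\qquad Z\to1,\qquad P\to\tfrac32,\qquad Y\sim2/t,\qquad R\sim\rho t.$$
The right side of (12) tends to $2/\rho$. So $n\ge\rho/2$ is also necessary, which completes item 1.

For the remaining claims, take $q_i$ uniform on $[0,1]$. Fix $d^0$ and $\bar\lambda$, and scale the prescribed matrix toward zero. Then $d^\infty\to d^0$. Also $d(K)\to d^0$, because the quadratic penalty at the maximizer of (4) is at most $K\sup S$. Hence, for each $K$,
$$P\to\sum_i\bar\lambda_id_i^0\Big(1-\frac{d_i^0}K\Big)^+,\qquad R\to\frac12\sum_i\bar\lambda_id_i^0\min\Big\{\frac K{d_i^0},\frac{d_i^0}K\Big\}.\tag{21}$$

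Choose $d^0=(1,\rho',\dots,\rho')$ with $2<\rho'<\rho$, and let $\bar\lambda_1=1$ and $\sum_{i>1}\bar\lambda_i=L$. For $1<K<\rho'$, the limit of $P/R$ is $2(K-1)/(1+LK^2)$. This is strictly decreasing for $K>1+\sqrt{1+1/L}$, and that bound is below $\rho'$ when $L$ is large. Item 2 follows.

Finally, choose $d_i^0=T^{4i}$ and $\bar\lambda_i=T^{-2i}$ with $T$ large. The limits in (21) satisfy $P/R=O(T^{-2})$ at $K_j=T^{4j}$, and $R/P=O(T^{-1})$ at $K_j'=T^{4j+1}$. Item 3 follows from (7). ∎

In particular, $2$ is the exact threshold for a thermostatic demand matrix with $N\ge2$ when its scale is unrestricted. Both thresholds are worst-case statements: an individual market with larger mismatch may still have a growing share.

## V. Random Demand

### A. General characteristics and intuitions

With random demand, the rent in (6) can be negative. A utility that values consumer surplus cuts its price when surplus output is likely. If the load is occasionally very large, the lower price may fail to cover the imports on those days.

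A nonnegative random variable $D$ is *new better than used in expectation* (NBUE) if
$$\mathbb E(D-t)^+\le\mathbb E[D]\,\mathbb P(D>t)\quad\text{for all }t\ge0.$$
For a load, this says that the mean shortfall, given that one occurs, never exceeds the mean load.

### B. Analysis of Random Demand

There is no storage in this section, and no density is assumed for $q$. Let $b=\bar b+w$, where each $w_i$ has a density and mean zero and is independent of $(\lambda_i,q_i)$. Following [1], we impose no sign constraint on the load and take profit to be $\pi^{\mathsf T}d-\mathbb E\lambda^{\mathsf T}(d+w-Kq)^+$. Without a plant it is $(\pi-\bar\lambda)^{\mathsf T}d$. Let $D=d(K)+w$ be the equilibrium load.

**Theorem 4 (Random Demand).** *In this model $\Delta\mathsf{cs}\ge0$, and the following hold.*

1. *If $q>0$ almost surely, then $s(K)\to s_\infty$.*
2. *If every $D_i$ is nonnegative and NBUE, then $\Delta\mathsf{rp}\ge2(1-\eta)\Delta\mathsf{cs}$ and $s(K)\le s_\infty$. If also $\eta<1$, then $\Delta\mathsf{rp}>0$.*
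3. *Every nonnegative integrable law that has a density and is not NBUE is the equilibrium load of a one-hour market with $\Delta\mathsf{rp}<2(1-\eta)\Delta\mathsf{cs}$. For each $\eta>0$, some such market has $\Delta\mathsf{rp}<0$.*
4. *If every $w_i$ has a log-concave density, then*
$$\Delta\mathsf{rp}\ge2(1-\eta)\Delta\mathsf{cs}+\sum_i\bar\lambda_i\,\mathbb E[w_i1\{D_i\le0\}].$$

*Proof:* The objective is differentiable and strongly concave. Its first-order condition is $d=d^0+M\delta$, with
$$\delta_i=\mathbb E[\lambda_i1\{D_i\le Kq_i\}]\in[0,\bar\lambda_i].$$
Thus $\Delta\mathsf{cs}=P(\delta)/m\ge0$. Substitution in the objective gives $W=P+R$, and hence (6) and (7), where now
$$R=\sum_i\mathbb E[\lambda_iH_i(Kq_i)],\qquad H_i(t)=d_i\,\mathbb P(D_i>t)-\mathbb E(D_i-t)^+.$$

The vector $d$ stays bounded as $K\to\infty$. If $q>0$, dominated convergence gives $\delta\to\bar\lambda$ and $R\to0$. This proves item 1.

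For item 2, the NBUE property says that $H_i\ge0$, so $R\ge0$. If $\delta\ne0$, then $P>0$. If $\delta=0$, then $D>Kq$ almost surely and $R=K\,\mathbb E\lambda^{\mathsf T}q>0$. The claims follow from (6) and (7).

For item 3, let $D$ have the given law, with mean $\mu$. Take any $t>0$ with $\delta=\mathbb P(D\le t)>0$. Set
$$\lambda=q=1,\qquad K=t,\qquad w=D-\mu,\qquad 0<M<\mu,\qquad d^0=\mu-M\delta.$$
The equilibrium load is then $D$, and $R=H(t)$. If $D$ is not NBUE, choose $t$ with $H(t)<0$. Such a $t$ has $\delta>0$, since otherwise $H(t)=t$. This proves the first claim.

In the same market, $W\le\mathbb E\min(D,t)\le t$ and $\Delta\mathsf{cs}=\delta(d^0+\mu)/(2m)\ge\delta\mu/4$. Choose a law whose median is below $\eta\mu/8$, and let $t$ be that median. Then $\Delta\mathsf{rp}=W-\eta\Delta\mathsf{cs}<0$.

For item 4, we use the fact that a log-concave density has a nondecreasing hazard rate [12]. Let $\nu_i$ be the hazard rate of $D_i$. Below the upper end of the support,
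$$H_i'(t)=\mathbb P(D_i>t)\,(1-d_i\nu_i(t))$$
almost everywhere, and $H_i=0$ above it. So $H_i'$ changes sign at most once, from positive to negative. Since $H_i(\infty)=0$ and $H_i(0)=\mathbb E[w_i1\{D_i\le0\}]\le0$, we get $H_i(t)\ge H_i(0)$ for all $t\ge0$. Now apply (6). ∎

The correction in item 4 vanishes when the load is nonnegative. For Gaussian noise with variances $\sigma_i^2$, as in the demand model of [1], its absolute value is at most $\sum_i\bar\lambda_i\sigma_i\exp(-d_i^2/(2\sigma_i^2))$.

## VI. Conclusion

Under deterministic linear demand with surplus energy spilled, consumers never receive more than the fraction $1/(3-2\eta)$ of the benefit of centralized integration. Their share approaches this ceiling, but it can rise and fall many times on the way. Without storage, growth beyond the capacity threshold is guaranteed up to mismatch $2\sqrt2-1$ in general and up to mismatch $2$ for substitutes. Both constants are exact.

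The mismatch condition excludes output distributions with atoms or vanishing densities, such as solar output at night. For these, and for plants with storage, Theorem 1 shows only that $K\Omega(K)$ is nondecreasing, which is the limit of (9) as $\rho\to\infty$. We have not determined conditions for a growing share in those cases or under random demand.
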